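# Subquadratic Fourier Concentration from L₁ Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

$L_1$ polynomial regression agnostically learns every class that is approximated in $L_1$ by low-degree polynomials. Fourier and least-squares methods rely instead on concentration of the spectrum. The known passage from the first condition to the second uses Markov's polynomial inequality and squares the degree. We show that the square is not tight. Under every product distribution, a Boolean function within $\epsilon$ in $L_1$ of a degree-$k$ polynomial has Fourier weight $O(\epsilon)$ above degree $O(k^{1.995}/\epsilon)$. Hence, under an unknown product distribution on the Boolean cube, least squares on noised samples with degree $O(k^{1.995}\epsilon^{-1}\log(1/\epsilon))$ has expected error at most $\mathsf P_{opt}+3\epsilon$ against any class of such functions.

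The main step is a dimension-free Bernstein–Markov inequality in $L_1$ with exponent $1.995$ in place of $2$. Under the uniform distribution, it lowers the $k^2$ bound on the total $L_1$ influence of a degree-$k$ polynomial bounded by one to $O(k^{1.9975})$. The method also answers, for Banach lattices, a question of Eskenazis and Ivanisvili on target spaces of finite cotype. We do not determine the optimal exponents.

**Keywords:** Agnostic PAC Learning, Fourier Expansion, Polynomial Regression, Bernstein–Markov Inequality, Noise Sensitivity

## 1. Introduction

Two algorithms underlie much of learning theory for independent features. The low-degree algorithm of Linial et al. (1993) estimates Fourier coefficients. It applies when the spectrum of the target is concentrated on low degrees. The $L_1$ polynomial regression of Kalai et al. (2008) needs only an $L_1$ approximation by a low-degree polynomial, and it attains the minimum misclassification probability $\mathsf P_{opt}$ up to $\epsilon$. Dachman-Soled et al. (2015) showed that this weaker condition is essentially necessary for statistical-query agnostic learning under product distributions.

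In *Fourier-Based Universal Learning*, Heidari, Shamir and Szpankowski seek a Fourier counterpart of $L_1$ regression. They obtain one for $k$-juntas, by maximizing the $1$-norm of the projection of the label onto a feature subset, and they propose it for Fourier-concentrated classes. Their work leads to a general question.

> How far up the spectrum must a Fourier method look in order to cover every class that $L_1$ regression covers at degree $k$?

The known answer is degree $O(k^2)$, for fixed accuracy. Let $L$ be the operator that multiplies the degree-$j$ part of a function by $j$. Markov's inequality for univariate polynomials implies

$$\|Lp\|_1\le k^2\|p\|_1 \tag{1}$$

for every degree-$k$ polynomial on the uniform cube (Filmus et al., 2016). Fourier concentration follows from (1) by a short argument.

The proof of (1) uses only the fact that noise is a contraction. It therefore applies to polynomials with values in any Banach space, and in that generality $k^2$ is sharp (Eskenazis and Ivanisvili, 2020a). An improvement needs a different argument. We give one, based on projections onto *random* feature subsets.

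Throughout the paper,

$$\alpha=1.995,\qquad \beta=\frac1\alpha=\frac12+\frac1{798}.$$

### 1.1 Summary of the Contributions and Approach

Table 1 compares our bounds with the best earlier ones known to us. Our constants are large, so the improvements are asymptotic in $k$. They show that none of the earlier exponents is the true one.

**Table 1:** Dimension-free bounds for polynomials of degree $k$.

| Quantity | Setting | Earlier bound | This paper |
|---|---|---|---|
| $\lVert Lp\rVert_1/\lVert p\rVert_1$ | any product distribution | $O(k^2)$ | $O(k^{1.995})$ |
| Degree of $O(\epsilon)$-concentration implied by $L_1$ error $\epsilon$ | Boolean target, any product distribution | $O(k^2/\epsilon)$ | $O(k^{1.995}/\epsilon)$ |
| Total $L_1$ influence when $\lvert p\rvert\le1$ | uniform cube | $k^2$ | $O(k^{1.9975})$ |
| $\lVert \nabla p\rVert_1/\lVert p\rVert_1$ | Gaussian | $O(k)$ | $O(k^{0.9975})$ |
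| Norm of $L$ for values in a lattice of finite cotype | uniform cube, $L_q$ with $q<\infty$ | $k^2$ | $O(k^{\alpha'})$ for some $\alpha'<2$ |

**A Subquadratic Bernstein–Markov Inequality.** Theorem 1 bounds the $L_1$ cost of inverting noise on a degree-$k$ polynomial. It replaces $k^2$ in (1) by $O(k^\alpha)$. The constants depend neither on the dimension nor on the marginals of the features.

**Fourier Concentration and Learning.** Theorem 2 converts $L_1$ approximation into Fourier concentration at subquadratic degree. Theorem 3 turns this into an agnostic least-squares learner for unknown product distributions. The learner is not faster than $L_1$ regression. It bounds the degree at which least squares matches the guarantee of $L_1$ regression, up to a constant factor in $\epsilon$.

**Other Applications.** Section 4 treats influences, random restrictions, Gaussian features and vector-valued polynomials.

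**The Approach.** Let $T_z$ be the noise operator with complex parameter $z$, let $\|p\|_1=1$, and put $\Phi(\zeta)=\log\|T_{1-\zeta}p\|_1$. This function is subharmonic, and it is nonpositive on $[0,1]$. Near zero, these facts allow growth of order $k|\zeta|^{1/2}$, which corresponds to (1). The extremal function leaves the positive axis linearly in the angle.

We show that $\Phi$ leaves the axis at most *quadratically* in the angle. The coefficient of the quadratic term measures how large the $2$-norm of $p$ is when only a random feature subset is left free. We then bound this coefficient by values of $\Phi$ itself, at larger scales. The two estimates form a closed system, and it forces the growth exponent above $1/2$.

### 1.2 Related Approaches

**Polynomial Inequalities on the Cube.** The closest work is that of Eskenazis and Ivanisvili (2020a). For scalar polynomials in $L_q$ they obtain the exponent $2-\frac2\pi\arcsin\frac{2\sqrt{q-1}}q$, which equals $2$ at $q=1$. They combine complex analysis with contractivity of $T_z$ on a lens in the complex plane. In $L_1$ the lens collapses to a segment.

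They also prove subquadratic bounds for $K$-convex target spaces when $1<q<\infty$. They ask whether finite cotype suffices for a bound $o(k^2)$, and name $\ell_1$ as a space that their result does not cover. Our last step follows their use of complex analysis. Writing noise as an average of conditional expectations is a device used by Pisier (1982).

**Noise Sensitivity and $L_1$ Degree.** In Gaussian space, Diakonikolas et al. (2021) derive lower bounds on $L_1$ degree from noise sensitivity. Their loss is quadratic, up to logarithms. The Gaussian gradient estimate of Eskenazis and Ivanisvili (2020b) has exponent $1$ at $q=1$. Kosov (2026) and Chen et al. (2026) study the Gaussian inequality further. The related heat smoothing conjecture was recently disproved for $1<q<2$ (arXiv:2612.36345).

**$L_1$ Influences.** Aaronson and Ambainis (2014) asked whether a bounded polynomial has total $L_1$ influence polynomial in its degree. Bačkurs and Bavarian (2014) proved $O(k^3)$, and Filmus et al. (2016) proved $k^2$. Our reduction from influences to inverse noise follows Filmus et al. and Eskenazis and Ivanisvili (2020a).

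**Least Squares and Smoothing.** Heidari and Szpankowski (2023) study least squares as an agnostic learner for juntas. Noise operators are a standard source of approximating polynomials (Feldman et al., 2017; Diakonikolas and Kane, 2026). The new part of Theorem 3 is its degree bound.

**Notation:** We write $[d]=\{1,\dots,d\}$, and $x^U$ denotes the coordinates of $x$ in $U\subseteq[d]$. Norms and inner products refer to the feature distribution. Logarithms are natural, $k\ge1$, and $\mathsf{sign}(0)=1$. The notation $U\sim u$ means that $U$ contains each coordinate independently with probability $u$. A *section of $h$ along $U$* is a function of $x^U$ obtained by fixing $x^{U^c}$.

## 2. A Fourier Framework for L₁ Approximation

Let $\mathbf X=(X_1,\dots,X_d)$ have independent coordinates, taking values in arbitrary probability spaces. A function has *degree at most $k$* if it is a finite sum of integrable functions, each depending on at most $k$ coordinates. On $\{-1,1\}^d$ this is the usual degree.

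**The noise operator:** Let $E_i$ average over coordinate $i$. For $z\in\mathbb C$ define

$$T_z=\prod_{i=1}^d\big(zI+(1-z)E_i\big),\qquad L=\frac{d}{dz}T_z\Big|_{z=1}=\sum_{i=1}^d(I-E_i).$$

We have $T_zT_w=T_{zw}$. For $\rho\in[0,1]$, the operator $T_\rho$ averages over resampling each coordinate with probability $1-\rho$, so it contracts the $1$-norm.

A square-integrable $g$ has an orthogonal decomposition $g=\sum_jg^{=j}$ by degree, and $T_zg=\sum_jz^jg^{=j}$. On the cube, $g^{=j}$ is the level-$j$ part of the Fourier expansion in the normalized parities of the product distribution. We write $g^{>D}=\sum_{j>D}g^{=j}$.

Our main result is proved in Section 5.

**Theorem 1** *Under every product distribution, each real function $p$ of degree at most $k$ satisfies*

$$\|T_zp\|_1\le\exp\big(1500\,k\,|1-z|^\beta\big)\|p\|_1\qquad\text{for all }z\in\mathbb C. \tag{2}$$

*Consequently,*

$$\|Lp\|_1\le\Lambda_k\|p\|_1,\qquad\text{where }\Lambda_k=e\,(1500k)^\alpha. \tag{3}$$

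**From approximation to concentration:** The next theorem answers the question of the introduction with a subquadratic bound.

**Theorem 2** *Fix a product distribution and $\epsilon\in(0,1]$. Suppose that $g$ takes values in $[-1,1]$ and that $\|g-p\|_1\le\epsilon$ for some $p$ of degree at most $k$. Then, for all $t>0$ and $D\ge1$,*

$$\|g-T_{e^{-t}}g\|_1\le2\epsilon+2t\Lambda_k,\qquad\|g^{>D}\|_2^2\le4\epsilon+\frac{4\Lambda_k}{D}. \tag{4}$$

**Proof** We have $\|p\|_1\le2$ and $p-T_{e^{-t}}p=\int_0^tT_{e^{-s}}Lp\,ds$. By (3), this difference has $1$-norm at most $2t\Lambda_k$. Replacing $p$ by $g$ costs at most $2\epsilon$, which proves the first bound. For $t=1/D$,

$$\tfrac12\|g^{>D}\|_2^2\le\sum_j(1-e^{-j/D})\|g^{=j}\|_2^2=\langle g,g-T_{e^{-t}}g\rangle\le\|g-T_{e^{-t}}g\|_1.$$

This proves the second bound. ∎

The theorem also gives lower bounds. Suppose that resampling each feature with probability $1-e^{-t}$ changes a Boolean function $g$ with probability at least $2\epsilon$. That probability equals $\frac12\|g-T_{e^{-t}}g\|_1$. Hence every $\epsilon$-approximator of $g$ in $L_1$ has degree $\Omega((\epsilon/t)^\beta)$, whereas (1) gives only $\Omega((\epsilon/t)^{1/2})$.

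## 3. A Least-Squares Learning Algorithm

Let $(\mathbf X,Y)$ take values in $\{-1,1\}^d\times\{-1,1\}$. The marginal $P_{\mathbf X}$ is an unknown product distribution, and $P_{Y|\mathbf X}$ is arbitrary. For a class $\mathcal H$ of Boolean functions, put $\mathsf P_{opt}=\min_{g\in\mathcal H}\mathbb P\{Y\ne g(\mathbf X)\}$.

**Algorithm 1: Least Squares on Noised Samples**

*Input:* IID samples $(\mathbf x(i),y(i))$ for $i\in[2n+1]$, a noise parameter $\rho$, and a degree $D$.

1. For $i\in[n]$, form $\tilde{\mathbf x}(i)$ by taking each coordinate independently from $\mathbf x(i)$ with probability $\rho$, and from $\mathbf x(n+i)$ otherwise.
2. Find a polynomial $\hat h$ of degree at most $D$ that minimizes $\sum_{i\le n}\big(y(i)-\hat h(\tilde{\mathbf x}(i))\big)^2$.
3. Draw a feature subset $J\sim\rho$, and put $\mathbf x'=\mathbf x(2n+1)$.
4. Return $\hat g(\mathbf x)=\mathsf{sign}\,\hat h(\mathbf x^J,\mathbf x'^{J^c})$.

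**Theorem 3** *Let $P_{\mathbf X}$ be a product distribution and $\epsilon\in(0,\frac12]$. Suppose that every $g\in\mathcal H$ is within $\epsilon$ in $L_1(P_{\mathbf X})$ of a polynomial of degree at most $k$. Choose*

$$\rho=e^{-\epsilon/\Lambda_k},\qquad D=\Big\lceil\frac{\Lambda_k}\epsilon\log\frac4\epsilon\Big\rceil,\qquad M=(d+1)^D.$$

*Then $n=O(M\epsilon^{-2}\log(M/\epsilon))$ suffices for Algorithm 1 to have expected misclassification probability at most $\mathsf P_{opt}+3\epsilon$.*

The proof is in Appendix B. No parameter depends on the biases of the features.

## 4. Extensions

The following results are proved in Appendices C–F. For a multilinear polynomial, $\partial_i$ denotes the partial derivative in $x_i$.

**Theorem 4 (Influences)** *On the uniform cube, every real polynomial $p$ of degree at most $k$ satisfies*

$$\sum_{i=1}^d\|\partial_ip\|_1\le4k\,(1000k)^{\alpha/2}\,\|p\|_\infty.$$

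**Theorem 5 (Random restrictions)** *On the uniform cube, let $p$ be a real polynomial of degree at most $k$, and let $0<v\le1/40$. Draw $V\sim v$, and let $G$ be a uniformly random section of $p$ along $V$. For every integer $j\ge0$,*

$$\mathbb E\|G^{>j}\|_2\le2^{-j}\exp\big(6500\,k\,(4v)^\beta\big)\|p\|_1.$$

Thus a random restriction reduces the degree to $O(kv^\beta+\log(2/\epsilon))$, up to an expected error of $\epsilon\|p\|_1$.

**Theorem 6 (Gaussian features)** *Let $\mathbf Z$ be a standard Gaussian vector in any dimension, and let $P$ be a real polynomial of total degree at most $k$. Then*

$$\mathbb E|\nabla P(\mathbf Z)|\le e\,(7500k)^{\alpha/2}\,\mathbb E|P(\mathbf Z)|.$$

**Theorem 7 (Lattice-valued polynomials)** *Let $\mathfrak X$ be a complex Banach lattice of finite cotype, and let $1\le q<\infty$. There are $\alpha'<2$ and $C$, depending only on $\mathfrak X$ and $q$, such that*

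$$\|Lp\|_{L_q(\mathfrak X)}\le Ck^{\alpha'}\|p\|_{L_q(\mathfrak X)}$$

*for every $d$ and every $p:\{-1,1\}^d\to\mathfrak X$ of degree at most $k$, under the uniform distribution.*

Eskenazis and Ivanisvili (2020a, Theorem 5) showed that any dimension-free improvement of $k^2$ forces finite cotype. For Banach lattices and $q<\infty$, therefore, three properties are equivalent: finite cotype, a bound $o(k^2)$, and a bound $O(k^{2-c})$ for some $c>0$. In particular, all three hold for $\ell_1$. We do not settle their question for general Banach spaces.

## 5. Theoretical Analysis

We first work on the uniform cube, with a real polynomial $p$ of degree at most $k$ and $\|p\|_1=1$. General product distributions are treated in Step 4.

Let $T_z^U$ apply noise only to the coordinates in $U$. It multiplies the parity $\chi_S=\prod_{i\in S}x_i$ by $z^{|S\cap U|}$. Define the mixed norm

$$N_U(h)=\mathbb E_{x^{U^c}}\Big[\big(\mathbb E_{x^U}|h(x)|^2\big)^{1/2}\Big].$$

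This is the average $2$-norm of a section along $U$. For $\rho\in[0,1]$ and any $W\subseteq[d]$, the operator $T_\rho^W$ is an average of sign flips. It therefore contracts the $1$-norm and every $N_U$.

The proof follows two quantities, defined for $\zeta\in\mathbb C$ and $0\le u<1$:

$$\Phi(\zeta)=\log\|T_{1-\zeta}p\|_1,\qquad\Psi(u)=\log\mathbb E_{U\sim u}\,N_U\big(T^{U^c}_{1/(1-u)}p\big).$$

The inverse noise in $\Psi$ is chosen so that subsets of different densities can be compared exactly in Step 2. Applying the contraction $T^{U^c}_{1-u}$ gives

$$\mathbb E_{U\sim u}N_U(p)\le e^{\Psi(u)}. \tag{5}$$

Both the $1$-norm and $N_U$ are bounded by the $2$-norm. By Fact 2 of Appendix A, $\|p\|_2\le e^k$. Parseval's identity then gives the crude bounds

$$\Phi(\zeta)\le k\big(1+\log(1+|\zeta|)\big),\qquad\Psi(u)\le k\Big(1+\log\frac1{1-u}\Big). \tag{6}$$

### 5.1 Steps for Proving Theorem 1

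**Step 1 (Complex noise costs the square of the angle):** We bound $\Phi$ near the positive axis in terms of $\Psi$.

**Lemma 1** *If $0<r<1$ and $|\psi|\le\pi/4$, then*

$$\Phi(re^{i\psi})\le2\sin^2\psi\cdot\Psi(r\cos\psi).$$

**Proof** Put $u=r\cos\psi$ and $w=-i\tan\psi$, so that $1-re^{i\psi}=1-u+uw$. For $U\sim u$ we have $\mathbb E\,w^{|S\cap U|}=(1-u+uw)^{|S|}$. Hence

$$T_{1-re^{i\psi}}\,p=\mathbb E_U\,T_w^Up.$$

Let $G$ be a random section of $p$ along the random set $U$, and let $\theta=2|w|^2/(1+|w|^2)=2\sin^2\psi$. The triangle inequality, Fact 1 and Hölder's inequality give

$$\|T_{1-re^{i\psi}}p\|_1\le\mathbb E\|T_wG\|_2\le\mathbb E\big[\|G\|_1^{1-\theta}\|G\|_2^\theta\big]\le\big(\mathbb E\|G\|_1\big)^{1-\theta}\big(\mathbb E\|G\|_2\big)^\theta.$$

Here $\mathbb E\|G\|_1=1$, and $\mathbb E\|G\|_2\le e^{\Psi(u)}$ by (5). ∎

**Step 2 (Passing to a smaller feature subset):** Next we bound $\Psi$ in terms of $\Phi$ on the negative axis.

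**Lemma 2** *For $0<u<1$,*

$$\Psi(u/9)\le\frac45\,\Phi\Big(-\frac u{1-u}\Big)+\frac15\,\Psi(u).$$

**Proof** First let $0<v<u$ be arbitrary. Draw $U\sim u$, and form $V$ by keeping each element of $U$ independently with probability $v/u$. Then $V\sim v$. Given $V$, each coordinate outside $V$ lies outside $U$ independently with probability $(1-u)/(1-v)$.

Put $z=1/(1-u)$. We claim that

$$T^{V^c}_{1/(1-v)}\,p=\mathbb E\big[\,T_0^{U\setminus V}\,T_z^{U^c}p\ \big|\ V\,\big]. \tag{7}$$

Indeed, the operator inside the expectation multiplies $\chi_S$ by $z^{|S\setminus V|}$ if $S\setminus V$ avoids $U$, and by zero otherwise. The conditional mean of this multiplier is $(1-v)^{-|S\setminus V|}$, which proves (7).

Now take $v=u/9$, and let $G$ be a random section of $T_z^{U^c}p$ along $U$. Write $G_S$ for its Fourier coefficients and $G^{\subseteq V}=\sum_{S\subseteq V}G_S\chi_S$ for its projection onto $V$. By (7) and the convexity of $N_V$,

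$$e^{\Psi(v)}\le\mathbb E\|G^{\subseteq V}\|_2.$$

Fix $U$ and $G$, and average over $V$. Jensen's inequality, Parseval's identity and Fact 1 give

$$\mathbb E_V\|G^{\subseteq V}\|_2\le\Big(\sum_{S\subseteq U}9^{-|S|}G_S^2\Big)^{1/2}=\|T_{1/3}G\|_2\le\|G\|_1^{4/5}\|G\|_2^{1/5}.$$

By definition, $\mathbb E\|G\|_2=e^{\Psi(u)}$. Since $T_z^{U^c}=T^U_{1/z}T_z$ and $0<1/z\le1$, we also have

$$\mathbb E\|G\|_1=\mathbb E_U\|T_z^{U^c}p\|_1\le\|T_zp\|_1=e^{\Phi(-u/(1-u))}.$$

Hölder's inequality over $(U,G)$ completes the proof. ∎

**Step 3 (Solving the two inequalities):** The maximum principle now closes the system.

**Lemma 3** *We have $\Phi(\zeta)\le1000\,k|\zeta|^\beta$ for all $\zeta\in\mathbb C$, and $\Psi(u)\le6500\,ku^\beta$ for $0<u\le1/10$.*

**Proof** Let $A$ and $B$ be the least nonnegative numbers such that

$$\Phi(-s)\le As^\beta\quad(s>0),\qquad\Psi(u)\le Bu^\beta\quad(0<u\le1/10).$$

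Both are finite. Indeed, for fixed $p$ the functions $e^\Phi$ and $e^\Psi$ are Lipschitz near zero and equal $1$ at zero, while (6) applies away from zero. We use the numerical bounds $9^\beta\le3.01$, $10^\beta\le3.2$ and $90^\beta\le9.6$.

*Bounding $B$ by $A$.* For $1/90<u\le1/10$, (6) gives $\Psi(u)\le1.11k\le11ku^\beta$. For $u\le1/90$ we have $9u/(1-9u)\le10u$, so Lemma 2 gives

$$\Psi(u)\le\tfrac45A(10u)^\beta+\tfrac15B(9u)^\beta\le(2.56A+0.602B)\,u^\beta.$$

Thus $B\le\max\{11k,\ 2.56A+0.602B\}$, and so

$$B\le\max\{11k,\ 6.5A\}. \tag{8}$$

*Bounding $\Phi$ in a narrow sector.* Put $\varphi=1/50$, and let $|\psi|\le\varphi$. For $r\le1/10$, Lemma 1 gives $\Phi(re^{i\psi})\le0.0008\,Br^\beta$. For $r>1/10$, we have $1\le3.2r^\beta$ and $\log(1+r)\le r^\beta/\beta\le2r^\beta$. In that range, (6) gives $\Phi(re^{i\psi})\le6kr^\beta$. Together with (8), these bounds yield

$$\Phi(\zeta)\le m|\zeta|^\beta\quad\text{for }|\arg\zeta|\le\varphi,\qquad m=\max\{6k,\ 0.0052A\}. \tag{9}$$

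*Bounding $\Phi$ in the rest of the plane.* On the sector $\Sigma=\{\zeta\ne0:|\arg(-\zeta)|<\pi-\varphi\}$, the function $H(\zeta)=\operatorname{Re}\big((-\zeta)^\beta\big)$ is harmonic. On the closure of $\Sigma$,

$$H(\zeta)\ge|\zeta|^\beta\cos\big(\beta(\pi-\varphi)\big)=|\zeta|^\beta\sin\frac{8-\pi}{798}\ge0.006\,|\zeta|^\beta.$$

The function $\Phi$ is subharmonic by Fact 3, and hence so is $\Phi-mH/0.006$ on $\Sigma$. This difference is nonpositive on $\partial\Sigma$ by (9). It tends to $-\infty$ as $|\zeta|\to\infty$ by (6). By the maximum principle, it is nonpositive throughout $\Sigma$. Combining this with (9),

$$\Phi(\zeta)\le\frac m{0.006}\,|\zeta|^\beta\qquad\text{for all }\zeta\in\mathbb C. \tag{10}$$

Taking $\zeta=-s$ shows that $A\le\max\{1000k,\ \frac{13}{15}A\}$. Since $A$ is finite, $A\le1000k$. It follows that $m=6k$, and the lemma follows from (10) and (8). ∎

**Step 4 (General product distributions):** We use a two-point reduction, as in Blais et al. (2010). Let $p$ have degree at most $k$ under an arbitrary product distribution, and let $\mathbf X'$ be an independent copy of $\mathbf X$. For $\sigma\in\{-1,1\}^d$, let $F(\sigma)$ be the value of $p$ at the point whose $i$th coordinate is $X_i$ if $\sigma_i=1$, and $X_i'$ otherwise.

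For fixed $(\mathbf X,\mathbf X')$, the function $F$ has degree at most $k$ on the uniform cube. Moreover, $\mathbb E\|F\|_1=\|p\|_1$.

On the cube, $T_{1-2\zeta}=\prod_i\big((1-\zeta)I+\zeta R_i\big)$, where $R_i$ flips $\sigma_i$. Expanding this product and averaging over $\mathbf X'$ gives

$$(T_{1-\zeta}p)(\mathbf X)=\mathbb E_{\mathbf X'}\big[(T_{1-2\zeta}F)(1,\dots,1)\big].$$

Swapping $X_i$ and $X_i'$ preserves their joint law, so $\mathbb E|(T_{1-2\zeta}F)(\sigma)|$ does not depend on $\sigma$. By Lemma 3 and homogeneity,

$$\|T_{1-\zeta}p\|_1\le\mathbb E\|T_{1-2\zeta}F\|_1\le\exp\big(1000\,k\,|2\zeta|^\beta\big)\|p\|_1.$$

Since $2^\beta<1.5$, this proves (2).

Finally, on the circle $|z-1|=(1500k)^{-\alpha}$, (2) gives $\|T_zp\|_1\le e\|p\|_1$. Cauchy's estimate for the derivative at $z=1$ gives (3). ∎

## Appendices

### A. Standard Facts

In Facts 1 and 2, $G$ is a real or complex function on a uniform cube. See Bonami (1970) and O'Donnell (2014, Chapter 9).

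**Fact 1 (Hypercontractivity)** *For $\rho\in[0,1]$ and $r\ge2$,*

$$\|T_\rho G\|_2\le\|G\|_{1+\rho^2},\qquad\|T_{1/\sqrt{r-1}}\,G\|_r\le\|G\|_2.$$

*Consequently, for complex $w$ with $|w|\le1$,*

$$\|T_wG\|_2\le\|G\|_1^{1-\theta}\|G\|_2^\theta,\qquad\theta=\frac{2|w|^2}{1+|w|^2}.$$

The consequence follows from $\|T_wG\|_2=\|T_{|w|}G\|_2$ and Hölder's inequality.

**Fact 2** *If $G$ has degree at most $k$, then $\|G\|_2\le e^k\|G\|_1$.*

**Fact 3** *If $F$ is a holomorphic map from $\mathbb C$ into a complex Banach space, then $\log\|F\|$ is subharmonic.*

### B. Proof of Theorem 3

We use the following result (Györfi et al., 2002, Theorem 11.3). Suppose that the labels are bounded by $1$ and have regression function $h$. Fit least squares to $n$ IID samples over a linear space $\mathcal F$ of dimension at most $M$, and clip the result to $[-1,1]$. The clipped estimator $\bar h$ satisfies

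$$\mathbb E\|\bar h-h\|_2^2\le\frac{cM(1+\log n)}n+8\inf_{a\in\mathcal F}\|a-h\|_2^2,$$

where $c$ is a universal constant.

Let $f=\mathbb E[Y\mid\mathbf X]$, and let $\tilde{\mathbf X}$ be the noised feature vector. The pair $(\mathbf X,\tilde{\mathbf X})$ is exchangeable, and $Y$ is independent of $\tilde{\mathbf X}$ given $\mathbf X$. Hence the noised samples have marginal $P_{\mathbf X}$ and regression function $h=T_\rho f$.

Since $\|h^{>D}\|_2\le\rho^D\le\epsilon/4$, the stated sample size gives $\mathbb E\|\bar h-h\|_2^2\le\epsilon^2$. Therefore $\mathbb E\|\bar h-h\|_1\le\epsilon$.

Fix $\hat h$, and average over $J$, $\mathbf x'$ and a test sample. We obtain

$$\mathbb E[Y\hat g(\mathbf X)]=\langle h,\mathsf{sign}\,\bar h\rangle\ge\|h\|_1-2\|h-\bar h\|_1,$$

because $|h|\le|h-\bar h|$ wherever the two signs differ. For an optimal $g\in\mathcal H$, (4) gives

$$\|h\|_1\ge\langle T_\rho f,g\rangle\ge\langle f,g\rangle-\|g-T_\rho g\|_1\ge1-2\mathsf P_{opt}-4\epsilon.$$

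After averaging over $\hat h$, the correlation $\mathbb E[Y\hat g(\mathbf X)]$ is at least $1-2\mathsf P_{opt}-6\epsilon$. The expected misclassification probability is therefore at most $\mathsf P_{opt}+3\epsilon$. ∎

### C. Proof of Theorem 4

Extend $p$ multilinearly, so that $|p|\le\|p\|_\infty$ on $[-1,1]^d$. Put $s=(1000k)^{-\alpha}$ and $\rho=1/(1+s)$. Applying Lemma 3 to $T_\rho\partial_ip$ with $\zeta=-s$ gives

$$\|\partial_ip\|_1\le e\,\|T_\rho\partial_ip\|_1=e\,\mathbb E_x|\partial_ip(\rho x)|.$$

Fix $x\in\{-1,1\}^d$, and put $\sigma_i=\mathsf{sign}\,\partial_ip(\rho x)$. The curve

$$y(\tau)=\rho x\cos\tau+\sqrt{1-\rho^2}\,\sigma\sin\tau$$

stays in $[-1,1]^d$. The function $p(y(\tau))$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality bounds its derivative at zero:

$$\sqrt{1-\rho^2}\,\sum_i|\partial_ip(\rho x)|\le k\|p\|_\infty.$$

The theorem follows because $1-\rho^2\ge s/2$ and $e\sqrt2<4$. ∎

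### D. Proof of Theorem 5

Normalize $\|p\|_1=1$, put $u=4v$, and couple $V\subseteq U$ as in Lemma 2. Let $F$ be a random section of $T^{U^c}_{1/(1-u)}p$ along $U$. Apply $T_2^V$ to (7). By contractivity and convexity,

$$\mathbb E\,N_V(T_2^Vp)\le\mathbb E\,N_V\big(T_2^VT^{V^c}_{1/(1-v)}p\big)\le\mathbb E\|T_2F^{\subseteq V}\|_2.$$

For fixed $U$ and $F$,

$$\mathbb E_V\|T_2F^{\subseteq V}\|_2^2=\sum_{S\subseteq U}4^{-|S|}\,4^{|S|}F_S^2=\|F\|_2^2.$$

Hence $\mathbb E\|T_2G\|_2=\mathbb E\,N_V(T_2^Vp)\le e^{\Psi(4v)}$. The theorem follows from Lemma 3 and the inequality $\|G^{>j}\|_2\le2^{-j}\|T_2G\|_2$. ∎

### E. Proof of Theorem 6

Let $P$ have $m$ variables, and let $\mathcal T_z$ multiply its degree-$j$ Hermite part by $z^j$. On a uniform cube with $m$ blocks of $n$ coordinates, let $\mathbf S$ be the vector of block sums divided by $\sqrt n$. The function $p_n=P(\mathbf S)$ has degree at most $k$.

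By the central limit argument of Beckner (1975), $T_zp_n$ is a polynomial in $\mathbf S$ of degree at most $k$ whose coefficients converge to those of $\mathcal T_zP$. Thus $\|T_zp_n\|_1\to\|\mathcal T_zP\|_1$, and Lemma 3 gives

$$\|\mathcal T_zP\|_1\le\exp\big(1000k|1-z|^\beta\big)\|P\|_1. \tag{11}$$

Let $U\sim u$ with $0<u\le1/10$, and put $\rho=\sqrt{1-u}$. The fraction of each block that lies in $U$ tends to $u$ in probability. The contributions of $U^c$ and $U$ to $\mathbf S$ are independent given $U$. Their conditional laws and moments converge to those of $\rho\mathbf Z$ and $\sqrt u\,\mathbf Z'$, where $\mathbf Z'$ is an independent standard Gaussian vector. Fatou's lemma, (5) and Lemma 3 give

$$\mathbb E_{\mathbf Z}\Big(\mathbb E_{\mathbf Z'}P(\rho\mathbf Z+\sqrt u\,\mathbf Z')^2\Big)^{1/2}\le\exp(6500ku^\beta)\|P\|_1.$$

By Bessel's inequality and Gaussian integration by parts, the square root on the left is at least

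$$\big|\mathbb E_{\mathbf Z'}\big[\mathbf Z'P(\rho\mathbf Z+\sqrt u\,\mathbf Z')\big]\big|=\frac{\sqrt u}\rho\,|\nabla\mathcal T_\rho P(\mathbf Z)|.$$

Apply this with $\mathcal T_{1/\rho}P$ in place of $P$. Since $1/\rho-1\le u$, (11) yields

$$\mathbb E|\nabla P(\mathbf Z)|\le u^{-1/2}\exp(7500ku^\beta)\|P\|_1.$$

Taking $u=(7500k)^{-\alpha}$ completes the proof. ∎

### F. Proof of Theorem 7

**Lattice facts.** We use three standard results (Lindenstrauss and Tzafriri, 1979, Sections 1.d and 1.f).

- A lattice of finite cotype is $r$-concave for all sufficiently large finite $r$. For each such $r$, an equivalent lattice norm satisfies $(\sum_i\|a_i\|^r)^{1/r}\le\|(\sum_i|a_i|^r)^{1/r}\|$.
- Inequalities between continuous functions of finitely many scalars that are positively homogeneous of degree one remain valid in a lattice. This is Krivine's calculus.
- For $\theta\in[0,1]$, we have $\big\||a|^{1-\theta}|b|^\theta\big\|\le\|a\|^{1-\theta}\|b\|^\theta$.

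Fix such an $r\ge\max\{q,9\}$ and such a norm, and put $s=r/(r-1)$. Below, $C_r$ denotes constants that depend only on $r$.

**The mixed norm.** By Minkowski's inequality, $\mathfrak Z_U=L_q(\{-1,1\}^{U^c};\mathfrak X)$ is also $r$-concave with constant one. View $h:\{-1,1\}^d\to\mathfrak X$ as a $\mathfrak Z_U$-valued function of $x^U$, and put $[h]_t=(\mathbb E_{x^U}|h|^t)^{1/t}\in\mathfrak Z_U$. Write $\|h\|$ for the norm in $L_q(\mathfrak X)$. The triangle inequality and $r$-concavity give

$$\|[h]_1\|_{\mathfrak Z_U}\le\|h\|\le\|[h]_r\|_{\mathfrak Z_U}. \tag{12}$$

Normalize $\|p\|=1$. Define $\Phi$ and $\Psi$ as in Section 5, using $\|\cdot\|$ and the mixed norm $N_U(h)=\|[h]_s\|_{\mathfrak Z_U}$. Noise contracts both norms, so (5) still holds.

For scalar $G$ of degree at most $k$, Facts 1 and 2 give

$$\|T_zG\|_r\le\big(e\sqrt r\max\{1,|z|\}\big)^k\|G\|_1,\qquad\|G\|_s\le e^k\|G\|_1.$$

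Together with (12), these inequalities replace (6) by

$$\Phi(\zeta)\le k\log\big(e\sqrt r\,(1+|\zeta|)\big),\qquad\Psi(u)\le k+\Phi\Big(-\frac u{1-u}\Big)\le C_rk\quad(u\le\tfrac12). \tag{13}$$

We also use Hölder's inequality in the form

$$\|G\|_{1+\kappa}\le\|G\|_1^{1-\theta}\|G\|_s^\theta,\qquad\theta=\frac{r\kappa}{1+\kappa},\quad0\le\kappa\le\frac1{r-1}. \tag{14}$$

**The analogue of Lemma 1.** Suppose that $|\tan\psi|\le1/r$ and $|\psi|<\pi/2$. Put $w=-i\tan\psi$ and $\kappa=(r-1)\tan^2\psi$. Fact 1 gives $\|T_wG\|_r\le\|G\|_{1+\kappa}$. By (12), (14) and the lattice facts,

$$\|T_w^Up\|\le N_U(p)^\theta,\qquad\theta=\frac{r\kappa}{1+\kappa}\le r^2\tan^2\psi.$$

Averaging over $U$ as in Lemma 1, we obtain

$$\Phi(te^{i\psi})\le\theta\,\Psi(t\cos\psi)\qquad(0<t<1). \tag{15}$$

**The analogue of Lemma 2.** Let $V$ keep each element of $U$ with probability $1/r$, and put $\eta=2/(r+1)$. For scalar $G$, Hölder's inequality gives $\|G^{\subseteq V}\|_s\le\|G\|_1^{1-2/r}\|G^{\subseteq V}\|_2^{2/r}$. Hence Parseval's identity, Fact 1 and (14) give

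$$\big(\mathbb E_V\|G^{\subseteq V}\|_s^r\big)^{1/r}\le\|G\|_1^{1-2/r}\|T_{1/\sqrt r}G\|_2^{2/r}\le\|G\|_1^{1-\eta}\|G\|_s^\eta.$$

The $r$-concavity of $\mathfrak Z_U$ moves the average over $V$ inside the lattice norm. Thus, for every $h$,

$$\mathbb E_VN_V(T_0^{U\setminus V}h)\le\|h\|^{1-\eta}N_U(h)^\eta.$$

Use this with $h=T^{U^c}_{1/(1-u)}p$ and apply (7), as in Lemma 2. The result is

$$\Psi(u/r)\le(1-\eta)\,\Phi\Big(-\frac u{1-u}\Big)+\eta\,\Psi(u). \tag{16}$$

**Solving the inequalities.** Since $\eta\sqrt r\le0.6$, we can fix $\beta_0\in(\frac12,1)$ with $\eta r^{\beta_0}\le2/3$. Choose $\varphi>0$ so small that

$$\tan\varphi\le1/r,\qquad6r^3\tan^2\varphi\le\tfrac14\sin(\varphi/2).$$

Then choose $\beta'\in(\frac12,\beta_0]$ so close to $\frac12$ that

$$\cos\big(\beta'(\pi-\varphi)\big)\ge\tfrac12\sin(\varphi/2).$$

Define $A$ and $B$ as in Lemma 3, with exponent $\beta'$ and range $u\le1/2$. They are finite for the same reason as before. For $u\le1/(2r)$, (16) gives $\Psi(u)\le(2rA+\frac23B)u^{\beta'}$. With (13), this implies $B\le\max\{C_rk,\ 6rA\}$.

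By (13) and (15), for $|\arg\zeta|\le\varphi$ we have

$$\Phi(\zeta)\le\max\big\{C_rk,\ \tfrac14\sin(\varphi/2)A\big\}\,|\zeta|^{\beta'}.$$

The maximum principle argument of Lemma 3 now gives $\Phi(\zeta)\le\max\{C_rk,\ A/2\}|\zeta|^{\beta'}$ on all of $\mathbb C$. Hence $A\le C_rk$, and $\Phi(\zeta)\le C_rk|\zeta|^{\beta'}$. Cauchy's estimate proves the theorem with $\alpha'=1/\beta'$. Returning to the original norm of $\mathfrak X$ changes only $C$. ∎

## References

S. Aaronson and A. Ambainis. The need for structure in quantum speedups. *Theory of Computing*, 10, 2014.

A. Bačkurs and M. Bavarian. On the sum of $L_1$ influences. In *IEEE Conference on Computational Complexity*, 2014.

W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102, 1975.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.

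A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851, 2026.

*A counterexample to Mendel–Naor heat smoothing for $1<p<2$.* arXiv:2612.36345, 2026.

D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015.

I. Diakonikolas and D. M. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 178, 2020a. arXiv:1902.02406.

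A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. *Journal of Approximation Theory*, 253, 2020b.

V. Feldman, P. Kothari, and J. Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. In *ALT*, 2017.

Y. Filmus, H. Hatami, N. Keller, and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics*, 214, 2016.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

M. Heidari, G. I. Shamir, and W. Szpankowski. Fourier-based universal learning. Manuscript.

M. Heidari and W. Szpankowski. Agnostic PAC learning of $k$-juntas using $L_2$-polynomial regression. arXiv:2303.04859, 2023.

A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

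E. Kosov. Dimension-free Markov–Bernstein inequalities for product measures. arXiv:2606.13575, 2026.

J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II: Function Spaces*. Springer, 1979.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40, 1993.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Annals of Mathematics*, 115, 1982.
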